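# A Logarithmic Inertia Condition for Bounded J-Spectral Factorization and for the Causal Quantum Realization of a Stable Strictly Proper Transfer Function Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines every signature matrix $J$ for which a given bounded measurable Hermitian matrix function on the imaginary axis equals $WJW^\dagger$ with $W\in H^\infty$. Continuity, constant rank and constant signature are not assumed. For any stable strictly proper transfer function matrix in $H^2$, rational or not, this yields the least number of quantum noises in a causal, possibly infinite-dimensional, realization that preserves the output commutation relations. The same number of noises suffices to approach the quantum limit on added noise uniformly in frequency. The realization can be chosen to extend to a square causal symplectic scattering matrix exactly when the transfer function is pseudocontinuable, as it is for delay networks.

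## I. INTRODUCTION

The output of a quantum linear system must obey the commutation relations of a quantum field. Implementing a prescribed transfer function matrix $G(s)$ therefore requires admitting vacuum noise through further input ports [2]. Two questions arise in the design of a coherent controller: how many noises are needed, and how strong must the added noise be?

Vuglar and Petersen [3] found the number of noises for a fixed state-space model. They also gave a Riccati condition under which a rational $G(s)$ needs only the direct feedthrough noises. The effect of further noises on performance is studied in [4]. Thien, Vuglar and Petersen [1] related the Riccati condition to a J-spectral factorization of

$$\Phi_J(i\omega)=\Theta_{n_u}-G(i\omega)^\dagger\Theta_{n_y}G(i\omega),\tag{1}$$

where $\Theta_n$ is the canonical commutation matrix. They proposed the test $\det\Phi_J>0$, and asked for a wider notion of realizability under which the frequency response condition becomes necessary and sufficient. These works concern rational matrices, so networks with propagation delays [6] lie outside them.

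The underlying factorization problem is classical. The positive definite case is the theorem of Wiener and Masani [8]. For indefinite polynomial matrices, Ran and Rodman [9] found the least size of $J$ from the numbers of positive and negative eigenvalues. Square factors are treated in [10] for functions with a Wiener–Hopf factorization, and in [11] for functions whose leading principal minors have constant signs. We know of no published criterion for a general bounded Hermitian function.

In this work we obtain such a criterion. It depends on the *logarithmic inertia*, which counts the eigenvalues that keep one sign and have an integrable logarithm. For $G\in H^\infty\cap H^2$ vanishing at infinite frequency, we then prove the following.

- The least number of noise quadratures beyond the direct feedthrough ones is $n_u-2\ell_+(i\Phi_J)$, where $\ell_+$ is the positive logarithmic inertia. The ordinary inertia at each frequency does not determine this number.
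- Using more noises brings no advantage. The noise spectrum of any realization can be matched or lowered, up to an arbitrarily small uniform error, with the least number.
- For pseudocontinuable $G$, both statements hold for square causal scattering matrices.

Realizability is understood in the input-output sense of Definition 1. The noise filters we construct are in general irrational, and no bound on their order is claimed.

The proofs use the approximation method of Douglas and Rudin [12]. The idea of reaching an exact bounded factorization through a convergent product of inner corrections is due to Bourgain [13] and Barclay [14]. Their factorizations have two unrelated analytic factors, whereas here one factor must be the adjoint of the other.

Section II fixes the models and proves three lemmas. Section III contains the main results, Section IV gives examples, and Section V concludes.

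## II. BACKGROUND AND PRELIMINARY RESULTS

### A. Quantum Linear Systems

For even $n$, let $\Theta_n$ be block diagonal with blocks $\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, and put $J_n=i\Theta_n$. The symbols $\dagger$ and $\#$ denote the conjugate transpose and the entrywise conjugate. A *signature matrix* is a Hermitian matrix whose square is $I$. Thus $J_n$ is a signature matrix with $J_n^\#=-J_n$.

The finite-dimensional model of [1]–[3] is

$$dx=Ax\,dt+B_u\,du+B_v\,dv,\qquad dy=Cx\,dt+[\,I\ \ 0\,]\,dv .$$

The input $u$, output $y$ and vacuum noise $v$ have even dimensions $n_u$, $n_y$ and $n_v\ge n_y$. The first $n_y$ components of $v$ are the direct feedthrough noises. By [2, Theorem 3.4], the model is physically realizable exactly when

$$A\Theta_{n_x}+\Theta_{n_x}A^T+B_u\Theta_{n_u}B_u^T+B_v\Theta_{n_v}B_v^T=0,\qquad B_v[\,I\ \ 0\,]^T=\Theta_{n_x}C^T\Theta_{n_y}.$$

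For Hurwitz $A$, let $G$ and $W$ be the transfer functions from $u$ and $v$ to $y$. Substitution shows that on the imaginary axis

$$G\Theta_{n_u}G^\dagger+W\Theta_{n_v}W^\dagger=\Theta_{n_y};\tag{2}$$

see also [5]. This identity says that $y$ has the commutation relations of a free field. The symmetrized spectrum of the added noise is $WW^\dagger$.

### B. Physical Realizability

Hardy spaces refer to the right half-plane. All functions are measurable, and relations on the imaginary axis hold almost everywhere. Put $F^\circ(i\omega)=F(-i\omega)^\#$, and call $F$ *real* if $F^\circ=F$. For a transfer function this means a real impulse response. The operation $\circ$ preserves products and $H^\infty$, and commutes with $\dagger$.

We assume throughout that the $n_y\times n_u$ matrix $G$ satisfies:

**A1.** $G$ is real and belongs to $H^\infty\cap H^2$.

**A2.** $G(i\omega)\to0$ as $|\omega|\to\infty$.

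**Definition 1.** A *causal realization of $G$ with $n_v$ noises* is a real $n_y\times n_v$ matrix $W\in H^\infty$ that satisfies (2) and $W-[\,I\ \ 0\,]\in H^2$. It has *only direct feedthrough noise* if $n_v=n_y$. It is *complete* if $[\,W\ \ G\,]$ forms the first $n_y$ rows of a real square matrix $T\in H^\infty$ with $T\Theta_{n_v+n_u}T^\dagger=\Theta_{n_v+n_u}$.

A complete realization also describes the discarded outputs as causal fields. Reality and the identity for $T$ are the frequency domain constraints used for delay networks in [6].

### C. Hardy Space Preliminaries

We use the standard theory in [15]. Let $P_x(\omega)=x/(\pi(x^2+\omega^2))$, and define the measures

$$d\mu_0=P_1\,d\omega,\qquad d\mu_1=d\omega/\pi .$$

The letter $\mu$ stands for either measure, and $\|\cdot\|_2$ is the norm of $L^2(\mu)$. Plain $L^2$ means $L^2(\mu_1)$. The Smirnov class functions in $L^2(\mu)$ form a closed subspace $H^2(\mu)$, and $H^2(\mu_1)=H^2$. A Smirnov class function with bounded boundary values lies in $H^\infty$.

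A function $f$ is *log-integrable* if $f>0$ and $\log f\in L^1(\mu_0)$. Let $\mathcal N$ be the field of quotients of $H^\infty$ functions. Every nonzero element of $\mathcal N$ has log-integrable modulus. Hence the pointwise rank of a matrix over $\mathcal N$ equals its rank over $\mathcal N$. We call $G$ *pseudocontinuable* if $G^\dagger$ has entries in $\mathcal N$.

The Wiener–Masani theorem [8] states that a bounded $Q>0$ with log-integrable determinant has the form $Q=OO^\dagger$, where $O\in H^\infty$ and $\det O$ is outer. This *outer factor* is unique up to a constant unitary on the right, and $O^{-1}$ is in the Smirnov class. Transposition gives the version $Q=O^\dagger O$.

**Lemma 1.** *If $Q$ is real, its outer factor can be chosen real. If*

$$\int\big[\operatorname{tr}(Q-I)-\log\det Q\big]\,d\omega<\infty,\tag{3}$$

*it can be chosen with $O-I\in H^2$. The two choices are compatible.*

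*Proof.* For $x>0$, let $O_x$ be the outer factor with $O_x(x)>0$. By uniqueness it is real when $Q$ is. Since

$$2\operatorname{tr}(O_x(x)-I)\ge2\log\det O_x(x)=\int\log\det Q\;P_x\,d\omega,$$

expanding the Frobenius norm gives

$$\int\|O_x-I\|_F^2\,P_x\,d\omega\le\int\big[\operatorname{tr}(Q-I)-\log\det Q\big]P_x\,d\omega .$$

The last integrand is nonnegative. Multiply by $\pi x$, and let $x\to\infty$ along a sequence on which the constant unitaries $O_1^{-1}O_x$ converge. By Fatou's lemma, the limiting factor satisfies $O-I\in L^2$. ∎

Let $\mathcal R$ consist of those $g\in L^\infty\cap L^2(\mu)$ for which $\theta g\in H^\infty$ for some scalar inner function $\theta$ with $\|1-\theta\|_2<\infty$. For matrices, membership is entrywise. The inequality

$$\|1-\theta\theta'\|_2\le\|1-\theta\|_2+\|1-\theta'\|_2$$

shows that $\mathcal R$ is an algebra, and it is invariant under $\circ$. Since $H^2(\mu)$ is closed, the same inequality gives the following fact.

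**(P)** If $\sum\|1-\theta_k\|_2<\infty$, then $\prod\theta_k$ converges to an inner function $\theta$ divisible by each $\theta_k$, and $\|1-\theta\|_2\le\sum\|1-\theta_k\|_2$. If also $\theta_kg_k\in H^2(\mu)$ and $\sum g_k$ converges in $L^2(\mu)$, then $\theta\sum g_k\in H^2(\mu)$.

Every real-valued $f\in L^2(\mu)$ is the real part of a unique $F\in H^2(\mu)$, where we require $F(1)\in\mathbb R$ if $\mu=\mu_0$. The map $f\mapsto F$ is real-linear with norm at most $\sqrt2$. For a set $S$ of finite measure, let $F_S$ correspond to $f=1_S$. Then $0\le\operatorname{Re}F_S\le1$ in the half-plane.

The next lemma is the Douglas–Rudin theorem [12], with control at infinity added when $\mu=\mu_1$.

**Lemma 2.** *Every element of $L^\infty\cap L^2(\mu)$ is a uniform limit of elements of $\mathcal R$.*

*Proof.* It is enough to approximate $1_S$ with $\mu(S)<\infty$. For $0<\rho<1/2$, put

$$q=\exp(2F_S\log\rho),\qquad a=\frac{q+\rho}{1+\rho}.$$

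Then $|q|=\rho^2$ on $S$ and $|q|=1$ elsewhere. The function $a\in H^\infty$ is bounded away from zero on the axis. Also $a-1\in L^2(\mu)$, because $|q-1|\le2|F_S\log\rho|$.

Lemma 1, applied to $|a|^2$, gives $a=\theta o$ with $\theta$ inner, $o^{\pm1}\in H^\infty$ and $o-1\in L^2(\mu)$. Thus $\|1-\theta\|_2<\infty$, and

$$g=\frac{\rho}{1+\rho}\Big(\frac1a-1\Big)=\frac{\rho}{q+\rho}-\frac{\rho}{1+\rho}$$

lies in $\mathcal R$. The two values of $|q|$ give $\|g-1_S\|_\infty\le3\rho$. ∎

The harmonic conjugate of a bounded function need not be bounded. The next lemma repairs this at the cost of an inner denominator close to $1$. For matrices, write $\operatorname{Re}g=(g+g^\dagger)/2$.

**Lemma 3.** *For each matrix size there is a constant $K$ with the following property. If $f\in L^2(\mu)$ is Hermitian and $\|f\|_\infty\le\delta$ with $\delta>0$, there are $g\in\mathcal R$ and an inner $\theta$ such that $\theta g\in H^\infty$ and*

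$$\operatorname{Re}g=f,\qquad\|g\|_\infty\le K\delta,\qquad\|g\|_2\le K\|f\|_2,\qquad\|1-\theta\|_2\le K\|f\|_2/\delta .$$

*If $f^\circ=-f$, one can take $g^\circ=-g$.*

*Proof.* The last assertion follows on replacing $g$ by $(g-g^\circ)/2$ and $\theta$ by $\theta\theta^\circ$. For the rest, expand $f$ in a basis of constant Hermitian matrices, split each coefficient into positive and negative parts, and rescale. We may then assume that $f$ is scalar, $0\le f\le1$ and $\delta=1$.

*Step 1: elementary inner functions.* Let $\mu(S)<\infty$, $F=F_S$ and $\sigma=\sin\pi F$. Then $\operatorname{Re}\sigma\ge0$ in the half-plane. On the axis, $F=1_S+i\xi$ with $\xi$ real-valued, and $\sigma=\pm i\sinh\pi\xi$. For $c\ge1$, define

$$b_c=\frac{c-\sigma}{c+\sigma},\qquad t_c=\frac{\sin2\pi F}{c^2-\sigma^2}.$$

The function $b_c$ is inner, so

$$\int|1-b_c|^2P_x\,d\omega=2\operatorname{Re}(1-b_c(x))\le4|\sigma(x)|/c .$$

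For $\mu_0$, take $x=1$ and use $F(1)=\mu_0(S)$. For $\mu_1$, the formula $F(s)=\int_S(s-i\omega)^{-1}d\mu_1$ gives $|F(x)|\le\mu_1(S)/x$. In that case multiply by $x$ and let $x\to\infty$. For either measure we obtain

$$\|1-b_c\|_2^2\le4\pi\mu(S)/c.\tag{4}$$

Moreover, $|\cos\pi F|^2\le1+|\sigma|^2\le|c+\sigma|^2$. Hence $b_ct_c=2\sigma\cos(\pi F)/(c+\sigma)^2$ belongs to $H^\infty$, and $|t_c|\le|1-b_c|$ on the axis.

*Step 2: indicator functions.* For $c=\cosh\pi\beta$, the boundary values are

$$t_c=i\,[\tanh\pi(\xi-\beta)+\tanh\pi(\xi+\beta)].$$

Fix $a\ge1$ and let $\beta$ run through $a,3a,5a,\dots$. Put $b=\prod b_c$ and $t=a\sum t_c$. By (4) and (P), we have $bt\in H^2(\mu)$ and, with an absolute constant $K_0$,

$$\|1-b\|_2+\|t\|_2/a\le K_0\,e^{-\pi a/2}\mu(S)^{1/2}.\tag{5}$$

Write $t=ia\,\phi(\xi)$, where $\phi$ is the sum of the bracketed terms. The function $\phi$ is odd and increasing, and telescoping gives $\phi(\xi+2a)=\phi(\xi)+2$. In particular $\phi(a)=1$. Thus $\xi-a\phi(\xi)$ is odd, has period $2a$, and has modulus at most $a$ on $[0,a]$. Therefore

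$$\operatorname{Re}(F_S-t)=1_S,\qquad|\operatorname{Im}(F_S-t)|\le a.\tag{6}$$

*Step 3: general $f$.* Take the binary expansion $f=\sum_{k\ge1}2^{-k}1_{S_k}$, so that $\mu(S_k)\le4^k\|f\|_2^2$. Let $b^{(k)}$ and $t^{(k)}$ come from Step 2 with $S=S_k$ and $a=k$. Set

$$g=\sum_k2^{-k}\big(F_{S_k}-t^{(k)}\big),\qquad\theta=\prod_kb^{(k)} .$$

By (6), the series converges uniformly, $\operatorname{Re}g=f$ and $|g|\le3$. The series $\sum2^{-k}F_{S_k}$ converges in $H^2(\mu)$ to a function of norm at most $\sqrt2\|f\|_2$. By (5),

$$\sum_k2^{-k}\|t^{(k)}\|_2\le K_0\|f\|_2\sum_kke^{-\pi k/2},\qquad\sum_k\|1-b^{(k)}\|_2\le K_0\|f\|_2\sum_k(2e^{-\pi/2})^k .$$

Both sums are finite. By (P), $\theta g\in H^2(\mu)\cap L^\infty\subset H^\infty$, and the stated bounds follow. ∎

## III. MAIN RESULTS

### A. A J-Spectral Factorization Problem

We first show that a factor chosen separately at each frequency can be replaced by a causal one. The indefinite form is preserved exactly and the positive form almost exactly.

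**Theorem 1.** *Let $J$ be an $n\times n$ signature matrix. Let $V$ be a bounded $m\times n$ function such that $Q=VV^\dagger$ has log-integrable determinant. For every $\varepsilon>0$ there is $W\in H^\infty$ with*

$$WJW^\dagger=VJV^\dagger,\qquad(1-\varepsilon)Q\le WW^\dagger\le(1+\varepsilon)Q .$$

*The following can also be arranged, separately or together.*

*(a) If $J^\#=-J$ and $V$ is real, then $W$ is real.*

*(b) If (3) holds and $V-D\in L^2$ for a constant $D$, then $W-D\in H^2$.*

*Proof.* We normalize $V$, approximate it by Lemma 2, and remove the error by Lemma 3. In case (b), take $\mu=\mu_1$. Otherwise take $\mu=\mu_0$ and $D=0$.

**Claim 1.** *Let $E\in L^2(\mu)$ be Hermitian of size $n$, with $\|E\|_\infty\le\delta\le1/(4K^2)$. There is $g\in\mathcal R$ with $\|g\|_\infty\le2K\delta$ and*

$$\operatorname{Re}g+\tfrac14gJg^\dagger=E .$$

*If $J^\#=-J$ and $E^\circ=-E$, one can take $g^\circ=-g$.*

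To prove the claim, start from $h_0=0$ and define

$$f_k=E-\operatorname{Re}h_k-\tfrac14h_kJh_k^\dagger .$$

Suppose inductively that $\|f_k\|_\infty\le2^{-k}\delta$ and $\|f_k\|_2\le4^{-k}\|E\|_2$. Apply Lemma 3 to $f_k$ with the bound $2^{-k}\delta$. This gives $g_k$ and $\theta_k$, and we set $h_{k+1}=h_k+g_k$. Both $h_k$ and $h_{k+1}$ are bounded by $2K\delta$, and

$$f_{k+1}=-\tfrac14\big(g_kJh_{k+1}^\dagger+h_kJg_k^\dagger\big).$$

Hence $\|f_{k+1}\|\le K\delta\|g_k\|$ pointwise. Since $K^2\delta\le1/4$, both inductive bounds persist.

The series $g=\sum g_k$ converges in $L^\infty$ and in $L^2(\mu)$, and its sum solves the equation. Since $\|1-\theta_k\|_2\le K2^{-k}\|E\|_2/\delta$, fact (P) gives $g\in\mathcal R$. In the symmetric case, each step preserves $f_k^\circ=-f_k$ and $h_k^\circ=-h_k$. This proves the claim.

Now take $O$ from Lemma 1 and put $U=O^{-1}V$. Then $UU^\dagger=I$, and

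$$U-D=(V-D)+(I-O)U\in L^2(\mu).$$

For small $\eta>0$, Lemma 2 gives $U_0\in D+\mathcal R$ with $\|U_0-U\|_\infty\le\eta$. In case (a), $U$ and $D$ are real, and we make $U_0$ real by averaging it with $U_0^\circ$. Define

$$L=U_0^\dagger(U_0U_0^\dagger)^{-1},\qquad E=L\big(UJU^\dagger-U_0JU_0^\dagger\big)L^\dagger .$$

Then $E\in L^2(\mu)$ and $\|E\|_\infty\to0$ as $\eta\to0$. In case (a), $E^\circ=-E$. Take $g$ from Claim 1 and put $U_1=U_0(I+\frac12gJ)\in D+\mathcal R$. Since $U_0L=I$,

$$U_1JU_1^\dagger=U_0(J+E)U_0^\dagger=UJU^\dagger .$$

For small $\eta$ we also have $\|U_1U_1^\dagger-I\|_\infty\le\varepsilon$.

Choose an inner $\theta$ with $\theta U_1\in H^\infty$ and $\|1-\theta\|_2<\infty$. Replacing it by $\theta\theta^\circ$ makes it real. Then $W=\theta OU_1$ satisfies both required relations. In case (a), all three factors are real. In case (b),

$$W-D=(\theta-1)OU_1+(O-I)U_1+(U_1-D)\in L^2,$$

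so $W-D\in H^2$. ∎

**Definition 2.** Let $\Phi$ be a bounded Hermitian $m\times m$ function with eigenvalues $\lambda_1(\omega)\ge\dots\ge\lambda_m(\omega)$. Its *logarithmic inertia* consists of

$$\ell_+(\Phi)=\text{the number of }k\text{ for which }\lambda_k\text{ is log-integrable},\qquad\ell_-(\Phi)=\ell_+(-\Phi).$$

Its *analytic rank* is

$$r(\Phi)=m-\dim_{\mathcal N}\{x\in\mathcal N^{1\times m}:x\Phi=0\}.$$

The indices counted by $\ell_+$ are $1,\dots,\ell_+$, and $\ell_++\ell_-\le m$. By Ostrowski's theorem [16, Theorem 4.5.9], congruence by an invertible $X$ multiplies each ordered eigenvalue by a number between the extreme eigenvalues of $XX^\dagger$. Hence $\ell_\pm$ is invariant under congruence when $X$ and $X^{-1}$ are bounded.

**Theorem 2.** *Let $\Phi$ be a bounded Hermitian matrix function. Let $J$ be a signature matrix with $n_+$ positive and $n_-$ negative eigenvalues. Then $\Phi=WJW^\dagger$ for some $W\in H^\infty$ if and only if*

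$$n_+\ge r(\Phi)-\ell_-(\Phi),\qquad n_-\ge r(\Phi)-\ell_+(\Phi).\tag{7}$$

*In that case, for every bounded Hermitian $M$ with $-M\le\Phi\le M$ and every $\varepsilon>0$, the factor can be chosen with $WW^\dagger\le M+\varepsilon I$.*

*Proof. Necessity.* Let $\rho$ be the rank of $W$ over $\mathcal N$. Since $xW=0$ implies $x\Phi=0$, we have $\rho\ge r$. If $\rho\le n_-$, the second inequality in (7) is immediate, so suppose $\rho>n_-$.

Some minor of $W$ of order $\rho$ is nonzero. Its modulus is at most $\|W\|_\infty^{\rho-1}s_\rho$, where $s_\rho$ is the $\rho$th singular value of $W$. Hence $s_\rho$ is log-integrable.

Fix $\omega$, and consider the row vectors $x$ that are orthogonal to the left kernel of $W$ and satisfy $xWJ=xW$. They form a space of dimension at least $\rho-n_-$, on which

$$x\Phi x^\dagger=\|xW\|^2\ge s_\rho^2\|x\|^2 .$$

The min-max principle gives $\lambda_{\rho-n_-}\ge s_\rho^2$. Thus $\ell_+\ge\rho-n_-\ge r-n_-$. The other inequality follows on replacing $\Phi,J$ by $-\Phi,-J$.

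*Sufficiency.* Put $M_1=M+\varepsilon I$. We begin with a pointwise construction.

**Claim 2.** *If $n_\pm=m-\ell_\mp$, there is a measurable $V$ with $VJV^\dagger=\Phi$ and $VV^\dagger\le M_1$ such that, for some constant $c>0$,*

$$\det VV^\dagger\ge c\prod_{k\le\ell_+}|\lambda_k|\prod_{k>m-\ell_-}|\lambda_k| .\tag{8}$$

To prove this, diagonalize measurably:

$$M_1^{-1/2}\Phi M_1^{-1/2}=X\operatorname{diag}(\gamma_k)X^\dagger,\qquad1\ge\gamma_1\ge\dots\ge\gamma_m\ge-1,$$

with $X$ unitary. Choose orthonormal left eigenvectors of $J$, labelled $e_k$ $(k\le m-\ell_-)$ for the eigenvalue $1$ and $e'_k$ $(\ell_+<k\le m)$ for the eigenvalue $-1$. Let $V_0$ have rows

$$v_k=\begin{cases}\sqrt{\gamma_k}\,e_k,&k\le\ell_+,\\[2pt]\sqrt{(1+\gamma_k)/2}\;e_k+\sqrt{(1-\gamma_k)/2}\;e'_k,&\ell_+<k\le m-\ell_-,\\[2pt]\sqrt{-\gamma_k}\,e'_k,&k>m-\ell_- .\end{cases}$$

Then $V_0JV_0^\dagger=\operatorname{diag}(\gamma_k)$. The matrix $V_0V_0^\dagger$ is diagonal, with entries $1$ in the middle range and $|\gamma_k|$ elsewhere. Take $V=M_1^{1/2}XV_0$. Ostrowski's theorem gives (8), and the claim follows.

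If $r=m$ and equality holds in (7), Theorem 1 now gives a factor with $WW^\dagger\le(1+\varepsilon)M_1$. This suffices, because $M$ is bounded and $\varepsilon$ is arbitrary. Larger $n_\pm$ are handled by adding zero columns in an eigenbasis of $J$. If $r=0$, take $W=0$.

Suppose finally that $0<r<m$. Choose an $m\times r$ matrix $R_1\in H^\infty$ with the same left kernel over $\mathcal N$ as $\Phi$. Write $R_1^\dagger R_1=O^\dagger O$ with $O$ outer. Then $R=R_1O^{-1}$ satisfies $R^\dagger R=I$ and lies in $H^\infty$.

A basis of the common kernel spans the pointwise left kernel of $R$ almost everywhere. Therefore

$$\Phi=R\Phi_0R^\dagger,\qquad\Phi_0=R^\dagger\Phi R .$$

The $r\times r$ function $\Phi_0$ has the same nonzero eigenvalues as $\Phi$, and hence the same $\ell_\pm$. The bounded function $M_0=(R^\dagger M_1^{-1}R)^{-1}$ satisfies

$$zM_0z^\dagger=\min\{xM_1x^\dagger:xR=z\}.$$

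Consequently $\pm\Phi_0\le M_0$ and $RM_0R^\dagger\le M_1$. Claim 2 and Theorem 1 give a factor $W_0$ of $\Phi_0$ with $W_0W_0^\dagger\le M_0+\varepsilon I$. Then $W=RW_0$ is a factor of $\Phi$ with $WW^\dagger\le M+2\varepsilon I$. ∎

**Remark 1.** In particular, a bounded, almost everywhere invertible Hermitian function has a square factor in $H^\infty$ exactly when its inertia is constant and $|\det\Phi|$ is log-integrable.

The bounded factor cannot always be outer. Take $\Phi=\left[\begin{smallmatrix}0&b\\ \bar b&0\end{smallmatrix}\right]$ with $b$ a nonconstant inner function. A bounded outer factor would be invertible in $H^\infty$, making the Toeplitz operator with symbol $\Phi^T$ invertible. That operator has a kernel.

Nor can $\varepsilon$ be omitted. For $\Phi=\operatorname{sgn}\omega$, the bound $WW^\dagger\le1$ would force each component of $W$, in an eigenbasis of $J$, to vanish on a half-line.

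### B. Frequency Response Condition

Equation (2) is the factorization

$$WJ_{n_v}W^\dagger=\Psi,\qquad\Psi=J_{n_y}-GJ_{n_u}G^\dagger .$$

Call $M$ a *noise bound* for $\Psi$ if it is real, bounded and Hermitian, with $\pm\Psi\le M$ and $M-I\in L^2$. The noise spectrum of every causal realization is a noise bound. So is $|\Psi|=(\Psi^2)^{1/2}$, because $\||\Psi|-I\|\le\|\Psi-J_{n_y}\|$.

Evaluating $\pm\Psi\le WW^\dagger$ on an eigenbasis of $\Psi$ gives

$$\operatorname{tr}WW^\dagger\ge\operatorname{tr}|\Psi| .\tag{9}$$

This is a matrix form of the quantum limit of Caves [7].

**Theorem 3.** *Let $G$ satisfy A1 and A2, and put*

$$n_v^*=n_y+n_u-2\ell_+(i\Phi_J).$$

*(a) For even $n_v$, $G$ has a causal realization with $n_v$ noises if and only if $n_v\ge n_v^*$.*

*(b) For every noise bound $M$ and every $\varepsilon>0$, there is a causal realization with exactly $n_v^*$ noises and $WW^\dagger\le M+\varepsilon I$.*

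*Proof.* Take the two Schur complements of $\left[\begin{smallmatrix}J_{n_u}&G^\dagger\\ G&J_{n_y}\end{smallmatrix}\right]$. They show that $\operatorname{diag}(J_{n_u},\Psi)$ and $\operatorname{diag}(i\Phi_J,J_{n_y})$ are congruent through a bounded function with bounded inverse. A further constant congruence makes the blocks $\Psi$ and $i\Phi_J$ smaller than $1$ in norm. Comparing ordered eigenvalues then gives

$$n_u/2+\ell_+(\Psi)=n_y/2+\ell_+(i\Phi_J).$$

Hence $n_v^*=2(n_y-\ell_+(\Psi))$.

*Necessity.* By A2, $\Psi$ is invertible at high frequencies. A row over $\mathcal N$ that annihilates $\Psi$ vanishes there, and so is zero. Thus $r(\Psi)=n_y$, and Theorem 2 gives $n_v/2\ge n_y-\ell_+(\Psi)$.

*Sufficiency.* We prove a slightly more general statement, which is needed again below.

**Claim 3.** *Let $\Xi$ be bounded and Hermitian of even size $m$. Suppose $\Xi^\circ=-\Xi$, $\Xi-J_m\in L^2$, and $\|\Xi-J_m\|\le1/2$ for large $|\omega|$. Let $M$ be a noise bound for $\Xi$, and let $n=2(m-\ell_+(\Xi))$. For every $\varepsilon>0$ there is a real $m\times n$ matrix $W\in H^\infty$ with*

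$$WJ_nW^\dagger=\Xi,\qquad W-[\,I\ \ 0\,]\in H^2,\qquad WW^\dagger\le M+\varepsilon I .$$

The symmetry of $\Xi$ gives $\ell_+=\ell_-\le m/2$, so $n\ge m$. Let $\eta=\min(\varepsilon/4,1/2)$. Let $\Omega$ be the set of $\omega>0$ at which both $\|\Xi-J_m\|\le\eta$ and $\|M-I\|\le\eta$. Its complement in $(0,\infty)$ has finite length.

On this complement, take $V$ from Claim 2 with $J=J_n$. On $\Omega$, take

$$V=(\Xi J_m)^{1/2}[\,I\ \ 0\,],$$

with the square root defined by the binomial series about $I$. The identity $J_m(\Xi J_m)^\dagger=(\Xi J_m)J_m$ passes to the square root, and gives $VJ_nV^\dagger=\Xi$. On $\Omega$ we also have

$$\|V-[\,I\ \ 0\,]\|\le\|\Xi-J_m\|,\qquad VV^\dagger\le(1+\eta)^2I\le M+\varepsilon I .$$

Extend $V$ to negative frequencies by $V^\circ=V$. Then $VJ_nV^\dagger=\Xi$ and $VV^\dagger\le M+\varepsilon I$ on the whole axis, and $V-[\,I\ \ 0\,]\in L^2$.

It remains to check (3) for $Q=VV^\dagger$, and by symmetry it is enough to consider $\omega>0$. On $\Omega$ the integrand is at most a constant times $\|\Xi-J_m\|^2$. On the complement, (8) shows that it is integrable over bounded sets. It is also bounded at high frequencies, where every $|\lambda_k|\ge1/2$. As the complement has finite length, (3) holds. Theorem 1, with both (a) and (b), proves the claim after $\varepsilon$ is rescaled.

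Applying Claim 3 to $\Psi$ proves (b). Appending zero columns completes (a). ∎

**Corollary 1.** *Under A1 and A2, $G$ has a causal realization with only direct feedthrough noise if and only if $i\Phi_J(i\omega)$ has $n_u/2$ eigenvalues of each sign for almost every $\omega$ and*

$$\int_{-\infty}^{\infty}\frac{\log|\det\Phi_J(i\omega)|}{1+\omega^2}\,d\omega>-\infty .$$

*If $G$ is continuous on the axis, the condition of [1] that $\det\Phi_J(i\omega)>0$ for all $\omega$ is sufficient.*

*Proof.* By symmetry, $\ell_+(i\Phi_J)=\ell_-(i\Phi_J)$. Since the eigenvalues are bounded, the two stated conditions say exactly that both numbers equal $n_u/2$. In the continuous case, a nonvanishing determinant keeps the inertia equal to its value at infinity. By A2, the determinant is then also bounded away from zero. ∎

**Remark 2.** Taking $M=|\Psi|$ in Theorem 3 approaches the limit (9) uniformly in frequency. Taking for $M$ the spectrum of another realization shows that surplus noises do not help.

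For example, suppose $G$ is the controller in a stable loop. Its noise contributes $\frac1{2\pi}\int\operatorname{tr}(LWW^\dagger L^\dagger)\,d\omega$ to a quadratic cost, where the closed-loop map $L$ does not depend on $W$. If $L\in L^2$, the infimum of this cost over all causal realizations equals the infimum over those with $n_v^*$ noises.

### C. Complete Realizations

For passive networks, pseudocontinuation is the known condition for Darlington synthesis [17], [18]. The next theorem allows arbitrary gain and gives the least number of ports.

**Theorem 4.** *Under A1 and A2, $G$ has a complete realization if and only if it is pseudocontinuable. In that case the realization in Theorem 3(b) can be chosen complete, and*

$$n_v^*-n_y=\operatorname*{ess\,max}_\omega\ \operatorname{sig}\big(i\Phi_J(i\omega)\big),\tag{10}$$

*where $\operatorname{sig}$ is the number of positive eigenvalues minus the number of negative ones.*

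*Proof.* Write $J=J_{n_v+n_u}$.

*Necessity.* The matrix $T^\dagger=JT^{-1}J$ has entries in $\mathcal N$, and $G^\dagger$ is one of its blocks.

*Sufficiency.* Now $\Psi$ has entries in $\mathcal N$ and a nonzero determinant. Hence the modulus of each of its eigenvalues is log-integrable. Let $p_\pm(\omega)$ count its positive and negative eigenvalues. Then

$$p_++p_-=n_y,\qquad p_+(-\omega)=p_-(\omega),\qquad\ell_+(\Psi)=\operatorname*{ess\,min}p_+ .$$

Thus $n_v^*=2\operatorname*{ess\,max}p_\pm$. The congruence in the proof of Theorem 3 gives $\operatorname{sig}\Psi=\operatorname{sig}(i\Phi_J)$, and (10) follows. Set $n_v=n_v^*$ and $\mu=\mu_1$.

*Step 1: a pseudocontinuable noise filter.* Let $k=n_v-n_y$. If $k=0$, omit the block $\Lambda$ below. Otherwise choose a measurable $k\times k$ signature matrix function $\Lambda_0$ with $n_v/2-p_\pm(\omega)$ eigenvalues $\pm1$. We may take $\Lambda_0^\circ=-\Lambda_0$, and $\Lambda_0=J_k$ for large $|\omega|$.

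By Lemma 2, there is $h\in\mathcal R$ uniformly within $\eta$ of $\Lambda_0-J_k$. By Lemma 3, there is $g\in\mathcal R$ with $\operatorname{Re}g=(h-h^\dagger)/(2i)$ and $\|g\|_\infty\le K\eta$. Then $h_1=h-ig$ is Hermitian. For small $\eta$, the function

$$\Lambda=J_k+(h_1-h_1^\circ)/2$$

is within $1/2$ of $\Lambda_0$, and so has the same inertia. It has entries in $\mathcal N$, and satisfies $\Lambda^\circ=-\Lambda$ and $\Lambda-J_k\in L^2$.

The function $\Xi=\operatorname{diag}(\Psi,\Lambda)$ therefore has $\ell_+(\Xi)=n_v/2$. Apply Claim 3 with the noise bound $\operatorname{diag}(M,|\Lambda|)$. The resulting factor $\widehat W$ is square, so

$$\widehat W^\dagger=J_{n_v}\widehat W^{-1}\Xi$$

has entries in $\mathcal N$. The first $n_y$ rows of $\widehat W$ form a pseudocontinuable causal realization $W$ with $WW^\dagger\le M+\varepsilon I$.

*Step 2: completion.* Put $Z=[\,W\ \ G\,]$, so that $ZJZ^\dagger=J_{n_y}$. Since $Z^\dagger$ has entries in $\mathcal N$, the rows $x$ over $\mathcal N$ with $xJZ^\dagger=0$ form a space of dimension $l=n_v+n_u-n_y$. This space is invariant under $\circ$, so it is spanned by the real rows $x+x^\circ$ and $i(x-x^\circ)$.

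Choose a real basis, clear denominators with a real function, and multiply on the left by the inverse of the real outer factor of its Gram matrix. This gives a real $Y\in H^\infty$ with $YY^\dagger=I_l$ and $YJZ^\dagger=0$.

The square matrix $T_0=\left[\begin{smallmatrix}Z\\Y\end{smallmatrix}\right]$ is invertible. Indeed, multiplying a relation $aZ+bY=0$ by $JZ^\dagger$ gives $a=0$, and then $b=0$. With $\Gamma=YJY^\dagger$, we have

$$T_0JT_0^\dagger=\operatorname{diag}(J_{n_y},\Gamma).$$

Thus $\Gamma$ has $l/2$ eigenvalues of each sign. Inverting this identity gives $J=Z^\dagger J_{n_y}Z+Y^\dagger\Gamma^{-1}Y$, so

$$\Gamma^{-1}=Y(J-Z^\dagger J_{n_y}Z)Y^\dagger$$

is bounded.

Since $\Gamma^\circ=-\Gamma$, diagonalizing for $\omega>0$ and reflecting gives a real $V$ with $V^{\pm1}$ bounded and $V^\dagger J_lV=\Gamma^{-1}$. The transposed form of Theorem 1(a) gives a real square $X\in H^\infty$ with $X^\dagger J_lX=\Gamma^{-1}$. Equivalently, $X\Gamma X^\dagger=J_l$. Hence $T=\left[\begin{smallmatrix}Z\\XY\end{smallmatrix}\right]$ satisfies $TJT^\dagger=J$. ∎

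Every rational function of $s,e^{-\tau_1s},\dots,e^{-\tau_ks}$, with delays $\tau_j>0$, is pseudocontinuable, because $s$ and $e^{\pm\tau_js}$ lie in $\mathcal N$. Theorem 4 therefore covers all such delay networks satisfying A1 and A2, whether or not the delays are commensurate.

## IV. EXAMPLES

### A. Example 1

This example shows that (10) can fail without pseudocontinuation. Let $G=gI_{2N}$ with $g$ real, so that $i\Phi_J=(1-|g|^2)J_{2N}$.

For $g=1/(s+1)$, we have $1-|g|^2=\omega^2/(1+\omega^2)$. Hence $\ell_+=N$, and only direct feedthrough noise is needed. Explicitly, $W=\frac{s}{s+1}I$. Here $\det\Phi_J(0)=0$, so strict positivity at every frequency is not necessary.

Now let $g$ be a real outer function with

$$|g(i\omega)|^2=1-e^{-1/\omega^2}.$$

Assumptions A1 and A2 hold, and at every frequency $i\Phi_J$ has the same inertia as before. However, $e^{-1/\omega^2}$ is not log-integrable, so $\ell_+=0$. By Theorem 3, this system needs $2N$ additional noise quadratures, the largest number possible.

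### B. Example 2

Consider $N$ phase-insensitive amplifiers with internal delays $\tau_k>0$ and gains

$$g_k(s)=\frac{4}{s-10ki+2+e^{-\tau_ks}},\qquad k=1,\dots,N .$$

In quadrature form, $G$ is block diagonal with blocks $\frac12(g_k+g_k^\circ)I+\frac12(g_k-g_k^\circ)J_2$. Each denominator has real part at least $1$ in the right half-plane, and A1 and A2 hold.

The eigenvalues of $i\Phi_J$ are $1-|g_k(i\omega)|^2$ and $|g_k(-i\omega)|^2-1$. Let $\kappa(\omega)$ be the number of $k$ with $|g_k(i\omega)|>1$. Formula (10) gives

$$n_v^*-n_y=2\operatorname*{ess\,max}_\omega|\kappa(\omega)-\kappa(-\omega)| .$$

Now $|g_k(10ki)|\ge4/3$, while $|g_k(i\omega)|>1$ forces $|\omega-10k|<5$. The gain bands are therefore nonempty, disjoint and contained in $(0,\infty)$. It follows that $n_v^*-n_y=2$.

Built separately, the amplifiers need $N$ additional noise fields. By Theorem 4, one shared field suffices for a complete realization of the whole bank, with added noise uniformly as close to the limit (9) as desired.

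## V. CONCLUSION AND FUTURE WORK

### A. Conclusion

The logarithmic inertia and the analytic rank determine which signatures admit a bounded J-spectral factorization of a bounded Hermitian matrix function. Under A1 and A2, this gives the least number of quantum noises in a causal realization. In particular, it gives an exact frequency response condition for realization with only direct feedthrough noise, in an extended sense of the kind sought in [1]. The least number of noises is compatible with a noise spectrum arbitrarily close to the quantum limit.

### B. Future Work

The construction does not control the complexity of the noise filter. It remains to decide when a finite delay network has a realization with $n_v^*$ noises that is itself a finite network of oscillators and delay lines.

## REFERENCES

[1] R. T. Y. Thien, S. L. Vuglar and I. R. Petersen, A J-spectral factorization condition for the physical realizability of a transfer function matrix with only direct feedthrough quantum noise, arXiv:2209.01730, 2022.

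[2] M. R. James, H. I. Nurdin and I. R. Petersen, $H^\infty$ control of linear quantum stochastic systems, *IEEE Trans. Automat. Control*, vol. 53, 2008, pp. 1787–1803.

[3] S. L. Vuglar and I. R. Petersen, Quantum noises, physical realizability and coherent quantum feedback control, *IEEE Trans. Automat. Control*, vol. 62, 2017, pp. 998–1003.

[4] R. T. Y. Thien, S. L. Vuglar and I. R. Petersen, When do additional quantum noises affect controller performance?, *Proc. 59th IEEE Conference on Decision and Control*, 2020, pp. 3855–3859.

[5] A. J. Shaiju and I. R. Petersen, A frequency domain condition for the physical realizability of linear quantum systems, *IEEE Trans. Automat. Control*, vol. 57, 2012, pp. 2033–2044.

[6] G. Tabak, R. Hamerly and H. Mabuchi, Factorization of linear quantum systems with delayed feedback, arXiv:1803.01539, 2018.

[7] C. M. Caves, Quantum limits on noise in linear amplifiers, *Phys. Rev. D*, vol. 26, 1982, pp. 1817–1839.

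[8] N. Wiener and P. Masani, The prediction theory of multivariate stochastic processes, I, *Acta Math.*, vol. 98, 1957, pp. 111–150; II, vol. 99, 1958, pp. 93–137.

[9] A. C. M. Ran and L. Rodman, Factorization of matrix polynomials with symmetries, *SIAM J. Matrix Anal. Appl.*, vol. 15, 1994, pp. 845–864.

[10] A. M. Nikolaichuk and I. M. Spitkovskii, Factorization of Hermitian matrix-functions and its applications to boundary-value problems, *Ukrainian Math. J.*, vol. 27, 1975.

[11] L. Ephremidze and I. Spitkovsky, An algorithm for J-spectral factorization of certain matrix functions, arXiv:2103.10054, 2021.

[12] R. G. Douglas and W. Rudin, Approximation by inner functions, *Pacific J. Math.*, vol. 31, 1969, pp. 313–320.

[13] J. Bourgain, A problem of Douglas and Rudin on factorization, *Pacific J. Math.*, vol. 121, 1986, pp. 47–50.

[14] S. Barclay, A solution to the Douglas–Rudin problem for matrix-valued functions, *Proc. London Math. Soc.*, vol. 99, 2009, pp. 757–786.

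[15] J. B. Garnett, *Bounded Analytic Functions*, Springer, 2007.

[16] R. A. Horn and C. R. Johnson, *Matrix Analysis*, Cambridge University Press, 2013.

[17] D. Z. Arov, Darlington's method in the study of dissipative systems, *Dokl. Akad. Nauk SSSR*, vol. 201, 1971.

[18] R. G. Douglas and J. W. Helton, Inner dilations of analytic matrix functions and Darlington synthesis, *Acta Sci. Math. (Szeged)*, vol. 34, 1973, pp. 61–67.
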